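# Extensive chaos in tonically firing inhibitory resonate-and-fire networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ resonate-and-fire neurons coupled by inhibitory pulses, under an explicit bound on the input weights that keeps every active neuron firing. Let $T_*$ be the peak time of the response to one pulse. When the bound keeps all interspike intervals below $T_*$, we prove for arbitrary connectivity that the firing order of almost every active solution has an entropy rate at least proportional to the total synaptic weight. For symmetric weights, a second explicit inequality gives the same conclusion at longer intervals. These conditions and constants do not depend on $N$. For identical, weakly coupled neurons, the sharp thresholds on the free period are $T_*$ for arbitrary networks and $2T_*$ for symmetric ones. In the short-interval regime, a strongly connected network has $N-1$ positive Lyapunov exponents. It also has finitely many absolutely continuous physical measures, either for almost all small tilts of the pulse directions or, without tilts, for almost all sufficiently strong and comparable drives.

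## I. Introduction

Inhibition tends to make leaky integrate-and-fire networks predictable. Globally coupled networks converge to periodic firing [1], and with delayed pulses generic trajectories are stable for arbitrary connectivity [2]. Other spiking networks display extensive chaos, meaning an entropy rate proportional to the number of neurons. Examples are networks of theta neurons [3] and networks containing anti-leaky neurons [4]. The evidence there consists of numerical Lyapunov spectra and mean-field estimates.

Izhikevich's resonate-and-fire neuron [5] is a damped linear oscillator with a threshold and a reset. Miura and Okada [6] asked what networks of these neurons can do that integrate-and-fire networks cannot. For two neurons, they showed that the anti-phase state changes stability at zero coupling and when its half-period passes $T_*=0.1471$. They also argued that the in-phase state is unstable. In much of their inhibitory phase diagram, therefore, neither state attracts. Chaos in the two-neuron return map was later reported in [7].

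In this paper we prove that such networks are extensively chaotic, provided the inhibition is not strong enough to interrupt tonic firing and the firing intervals satisfy one of two explicit conditions. The result holds at finite coupling and uniformly in the network size. The constant $T_*$ found for two neurons determines the sharp weak-coupling thresholds for networks of all sizes. We know of no earlier proof of extensive chaos for this model.

Several ingredients have precedents. The linearized firing-time equation is that of the spike response model [8]. Volume expansion was used to prove synchronization in [9], and in [10] under a condition that pairs complementary phases, as our symmetric condition does. The averaging argument of Sec. III C is a time-reversed form of the stability argument in [2].

In Sec. II we define the model and the conditions. In Sec. III we construct an $(N-1)$-dimensional return map and establish its entropy, expansion and physical measures. In Sec. IV we locate the thresholds and verify the conditions in examples.

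## II. Model

Put $z_i=x_i+\mathrm iy_i$ and $\lambda=-b+\mathrm i\omega$, with $b,\omega>0$. For $N\ge2$ we consider

$$
\dot z_i=\lambda z_i+I_i-\sum_{j}k_{ij}e^{\lambda\varphi_{ij}}\sum_{u\,:\,j\text{ fires at }u}\delta(t-u). \tag{1}
$$

A neuron fires when $y_i$ reaches $1$ and is then reset to $z_i=-\mathrm i$. The drives satisfy $I_i\ge0$, and the weights satisfy $k_{ij}\ge0$ and $k_{ii}=0$. We write

$$
\kappa=\max_i\sum_jk_{ij},\qquad W=\sum_{i,j}k_{ij}>0 .
$$

The *tilts* $\varphi_{ij}\in[0,\bar\varphi]$ allow complex synaptic coefficients, as in [5]. They are needed only for one half of Theorem 3, and $\bar\varphi=0$ is allowed elsewhere. The model of [6] has $b=1$, $\omega=10$, $N=2$, $\bar\varphi=0$ and $k_{12}=k_{21}=-K$.

If several neurons are at threshold together, any one may fire first. The others receive its pulse, and those still at threshold follow.

A solution is *active* if every neuron fires at least once. A neuron that never fires can be deleted from the network. "Almost every active solution" refers to Lebesgue measure on initial states in $\mathbb C^N$.

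Define

$$
h(t)=e^{-bt}\sin\omega t,\quad h_{ij}(t)=k_{ij}h(t+\varphi_{ij}),\quad Y_i(t)=-e^{-bt}\cos\omega t+I_i\int_0^th .
$$

If neuron $i$ was last reset at time $s$, then

$$
y_i(t)=Y_i(t-s)-\sum h_{ij}(t-u), \tag{2}
$$

where the sum is over the pulses received since the reset. The first root $P_i$ of $Y_i=1$ is the *free period*. We have

$$
h'(t)=|\lambda|e^{-bt}\sin\omega(T_*-t),\qquad T_*=\frac1\omega\arctan\frac\omega b . \tag{3}
$$

Thus $|h'|\le\omega$ for $t\ge0$, and $h'$ decreases strictly on $[0,2T_*]$.

Choose $0<P\le\tau\le\pi/\omega-\bar\varphi$ and put

$$
\nu=\lfloor\tau/P\rfloor+1,\qquad \bar h=\max_{[0,\tau+\bar\varphi]}h,\qquad v=\min_i\min_{[P,\tau]}Y_i' .
$$

Our standing assumption is the following.

**(A)** For all $i$, $Y_i(P)\le1$ and $Y_i(\tau)\ge1+\nu\kappa\bar h$. Moreover $v>\nu\kappa\omega$.

We write $\bar p=\nu\kappa\omega/v<1$.

**Lemma 1.** *A neuron that fires at time $s$ fires next in $[s+P,s+\tau]$. From $s+P$ until that spike, $\dot y_i>0$ between pulses.*

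*Proof.* The function $Y_i'=e^{-bt}[b\cos\omega t+(\omega+I_i)\sin\omega t]$ changes sign once on $[0,\pi/\omega]$, so it is positive on $[0,\tau]$. Since $h\ge0$ on $[0,\pi/\omega]$, Eq. (2) gives $y_i<1$ before $s+P$. Every neuron therefore fires at most $\nu$ times in a closed interval of length $\tau$. Up to time $s+\tau$, the pulses lower $y_i$ by at most $\nu\kappa\bar h$ and change $\dot y_i$ by at most $\nu\kappa\omega$. Both claims now follow from (A). ∎

For $\ell\in[0,\tau]$, let

$$
g(\ell)=\min\left\{\frac{h'(\ell+\varphi)}{Y_i'(s)}:\ 1\le i\le N,\ s\in[P,\tau],\ \varphi\in[0,\bar\varphi]\right\}.
$$

Chaos will follow from either of two conditions, each involving a constant $\gamma>0$.

**(D)** (Directed case.) $\tau+\bar\varphi<T_*$. We then take $\gamma=\min g$.

**(S)** (Symmetric case.) $k_{ij}=k_{ji}$, and $g(\ell)+g(\ell')\ge2\gamma$ whenever $\ell,\ell'\in[0,\tau]$ satisfy $\ell+\ell'\le\tau$ or $\ell-\ell'\ge P$.

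Apart from the symmetry in (S), these conditions involve the network only through $\kappa$ and the range of the drives.

## III. Theory of chaotic states

Constants $C$ may depend on the network but not on the solution or on time.

### A. Return map of firing times

Given $\xi\in\mathbb R^N$, keep neuron $i$ silent until $\xi_i$, let it fire then, and let it obey Eq. (1) afterwards. A reset erases the past of a neuron, so every active solution has the same spikes as this construction applied to its first firing times.

List the spikes in order, with times $t_0\le t_1\le\cdots$ and neuron labels $a_0,a_1,\dots$. We call this list a *firing sequence*. Let $n^+$ be the next index after $n$ with the same label. For $n<m\le n^+$ put

$$
\Phi_{nm}=Y_{a_n}(t_m-t_n)-\sum_{n<l<m}h_{a_na_l}(t_m-t_l)-1 .
$$

By Lemma 1, firing sequences are the ordered lists satisfying

$$
P\le t_{n^+}-t_n\le\tau,\qquad \Phi_{nn^+}=0,\qquad \Phi_{nm}\le0\quad(n<m<n^+). \tag{4}
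$$

There is a *tie at $m$* if a neuron $i\ne a_m$ could have fired instead. This means either that $\Phi_{nm}=0$ with $a_n=i$ and $n<m<n^+$, or that $i$ has not yet fired and $\xi_i=t_m$. Two sequences from the same $\xi$ can separate only at a tie.

Let $\xi^{(n)}_i$ be the time of the first spike of $i$ with index at least $n$. We remove time translations by working in $E=\mathbb R^N/\mathbb R(1,\dots,1)$, and set

$$
X=\{\xi\in E:\max_i\xi_i-\min_i\xi_i\le\tau\}.
$$

Every active solution eventually has $\xi^{(n)}\in X$. The *return map* $F:\xi^{(n)}\mapsto\xi^{(n+1)}$ sends $X$ into itself and is single valued away from ties.

Let $\mathcal R$ be the space of firing sequences with $\xi\in X$ and $t_0=0$. By (4) it is compact in the product topology, and the shift $\sigma$ acts continuously on it.

Put $M=N\nu$. The labels of a sequence in $\mathcal R$ are *admissible*: any $M$ consecutive labels include all neurons, and no label occurs more than $\nu$ times between $n$ and $n^+$. For a word $w$, let $C_w\subset X$ be the compact set of points that generate a sequence beginning with $w$.

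We shall need to continue each branch of $F$ slightly across ties. A *relaxed sequence* for an admissible word of length at least $M$ is a list of times, not necessarily ordered, satisfying

$$
\Phi_{nn^+}=0,\qquad P-\eta<t_{n^+}-t_n<\tau+\eta,\qquad -\eta<t_{n^+}-t_m<\tau+\eta\quad(n<m<n^+)
$$

whenever $n^+$ lies in the word. We fix $0<\eta<P/2$ so small that $\min Y_i'>\nu\kappa\max|h'|$ on these enlarged ranges, for all tilts. In case (D) we also require $\min h'>0$ there.

The linearization of $\Phi_{nn^+}=0$ is

$$
d_n=(1-p_n)\,d_{n^+}+\sum_{n<m<n^+}p_{nm}d_m, \tag{5}
$$

where

$$
p_{nm}=\frac{h'_{a_na_m}(t_{n^+}-t_m)}{Y'_{a_n}(t_{n^+}-t_n)},\qquad p_n=\sum_mp_{nm}.
$$

By the mean value theorem, the difference of two relaxed sequences with the same word also satisfies (5), with the derivatives evaluated at intermediate points. In both cases $\sum_m|p_{nm}|$ is bounded by a constant smaller than $1$. For firing sequences it is at most $\bar p$.

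Equation (5) can be solved both forwards and backwards. A relaxed sequence for $w$ is therefore determined by $\xi$. By the implicit function theorem, it depends analytically on $\xi$ in an open set $U_w\supset C_w$. For $w$ of length $n+M$, let $F_w:U_w\to E$ be the branch $\xi\mapsto\xi^{(n)}$. Along a firing sequence, $DF^n$ means the derivative of the branch followed.

**Lemma 2.**

*(a) $F_w$ is injective, and*

$$
\det DF_w=\prod_{l<n}(1-p_l)^{-1}. \tag{6}
$$

*(b) At a tie of a firing sequence, the equation of the tie has nonzero gradient in $\xi$. In particular, almost every $\xi$ has no ties.*

*(c) If $Z\subset X$ is a null set, then almost no active solution has $\xi^{(n)}\in Z$ for some $n$.*

*Proof.* (a) By (5), $\xi^{(n)}$ determines all later times and then all earlier ones. The step from $\xi^{(l)}$ to $\xi^{(l+1)}$ replaces only the coordinate $t_l$, by $t_{l^+}$. As functions of $\xi^{(l)}$, the times $t_m$ with $l<m<l^+$ do not depend on $t_l$, because their equations involve only the indices $l+1,\dots,m$. Hence $\partial t_{l^+}/\partial t_l=(1-p_l)^{-1}$. The derivative fixes $(1,\dots,1)$, so its determinant on $E$ is the same as on $\mathbb R^N$.

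(b) By (a), any $\xi^{(n)}$ can serve as a local coordinate. In these coordinates $\partial\Phi_{nm}/\partial t_n=-Y'_{a_n}(t_m-t_n)\ne0$. For a tie $\xi_i=t_m$, the two sides are different components of $\xi^{(m)}$.

(c) Fix $n$ and the first $n+M$ labels. Equation (5) does not require $\xi^{(0)}\in X$, and it makes all earlier spike times Lipschitz functions of $\xi^{(n)}\in\mathbb R^N$. The first spike of neuron $i$ imposes $\operatorname{Im}(z_i(0)e^{\lambda\xi_i})=G_i$, where $G_i$ is a smooth function of these times. The initial state is thus a locally Lipschitz function of $\xi^{(n)}$ and the $N$ numbers $\operatorname{Re}(z_i(0)e^{\lambda\xi_i})$. Such a map sends null subsets of $\mathbb R^{2N}$ to null sets. ∎

### B. Existence of extensive chaos

An *empirical law* of a solution is a weak limit point of $n^{-1}\sum_{l<n}\delta_{(a_l,a_{l+1},\dots)}$. It is a shift-invariant measure describing the long-run statistics of the firing order.

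**Theorem 1.** *Assume (A), and either (D) or (S).*

*(a) Along every sequence in $\mathcal R$,*

$$
\log\det DF^n\ge\frac{\gamma W}{\tau}\,t_n-C .
$$

*In particular, every periodic solution is linearly unstable.*

*(b) For almost every active solution, every empirical law has Kolmogorov–Sinai entropy at least $\beta=\gamma PW/(\tau N)$ per spike. Since the total firing rate is at least $N/\tau$, this amounts to at least $\gamma PW/\tau^2$ per unit time.*

*(c) Suppose also that $\bar p<1/2$, and put $\chi=-P^{-1}\log(1-2\bar p)$. For all large $n$, at least $\gamma W/(3\tau\chi)$ singular values of $DF^n$ exceed $\exp[\gamma Wt_n/(2\tau N)]$.*

When $W$ is proportional to $N$, the entropy bound is proportional to $N$. In the setting of (c), so is the number of Lyapunov exponents that exceed a fixed positive constant.

*Proof.* (a) By (6), $\log\det DF^n\ge\sum_{l<n}p_l$. We regroup this sum by pulses. A spike of neuron $j$ with index $m\in[M,n)$ contributes exactly one term $p_{lm}$ for each target $i$. That term is at least $k_{ij}g(\ell)$, where $\ell$ is the wait until the next spike of $i$. The remaining terms have a bounded sum. Each neuron fires at least $t_n/\tau-C$ times in this range of indices. This proves (a) in case (D).

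In case (S), fix $i<j$ and merge the spikes of these two neurons into one list. Take consecutive members $m<m'$, and let $\ell,\ell'$ be their waits until the next spike of the other neuron. If their labels differ, then $\ell+\ell'=t_{m^+}-t_m\le\tau$. If their labels agree, they wait for the same spike, so $\ell-\ell'=t_{m'}-t_m\ge P$. Either way they contribute at least $2\gamma k_{ij}$ together. The list splits into at least $t_n/\tau-C$ such pairs, with at most one spike left over. Summing over $i<j$ proves (a).

(b) We have $t_n\ge Pn/N-P$. Since $F_w$ maps $C_w$ injectively into $X$, part (a) gives

$$
\operatorname{vol}(C_w)\le Ce^{-\beta|w|}. \tag{7}
$$

We now apply a standard counting argument (cf. [11]). Fix an integer $q$, a rational $\alpha\in(0,\beta)$, and a positive rational probability vector $\pi$ on the words of length $q$. Call a word of length $n+q-1$ *compressible* if

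$$
\sum_{l<n}\log\pi(a_l\dots a_{l+q-1})>-nq\alpha .
$$

For some residue of $l$ modulo $q$, the product of $\pi$ over the corresponding disjoint blocks then exceeds $e^{-n\alpha}$. Hence there are at most $qN^{2q}e^{n\alpha}$ compressible words. By (7) and the Borel–Cantelli lemma, almost every $\xi$ has only finitely many compressible prefixes, for each of the countably many triples $(q,\alpha,\pi)$.

Suppose an empirical law $\mu$ has entropy below $\beta$. Choosing $q$ large and $\pi$ close to the $q$-block distribution of $\mu$, we find a triple with $-\sum_u\mu(u)\log\pi(u)<q\alpha$. Infinitely many prefixes are then compressible. So this happens only for a null set of $\xi$, and Lemma 2(c) proves (b).

(c) For a solution of (5), let $D(t)$ be the largest $|d_m|$ among first spikes and spikes with $t_m\le t$. Equation (5) gives $(1-\bar p)D(t)\le D(t-P)+\bar pD(t)$. Hence $\|DF^n\|\le Ce^{\chi t_n}$. If $r$ singular values exceed the stated level, then

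$$
\log\det DF^n\le r(\chi t_n+C)+\frac{\gamma Wt_n}{2\tau}.
$$

Comparison with (a) proves (c). ∎

### C. Instability in all directions

For the rest of Sec. III, the directed graph of the pairs $(i,j)$ with $k_{ij}>0$ is strongly connected. Under (D), Eq. (5) expresses each perturbation as an average of *later* ones. Write $\operatorname{osc}_n(d)$ for the maximum minus the minimum of $d_n,\dots,d_{n+M-1}$.

**Lemma 3.** *For an admissible word, let $d$ satisfy (5) with an extra term $f_n$ on the right. Let $0<\epsilon\le1$ and $c_0>0$. Suppose that all $p_{nm}\ge0$, that $p_{nm}\ge\epsilon$ whenever $k_{a_na_m}>0$, and that $1-p_n\ge e^{-c_0\epsilon}$. Then, with $Q=NM\lceil1/\epsilon\rceil$,*

$$
\operatorname{osc}_n(d)\le(1-e^{-2c_0NM})\operatorname{osc}_{n+Q}(d)+2Q\sup|f| .
$$

*Proof.* Consider the random walk on indices that moves from $l$ to $l^+$ with probability $1-p_l$, and to $m$ with probability $p_{lm}$. Start it at $l\in[n,n+M)$ and stop it on entering $[n+Q,n+Q+M)$. It takes at most $Q$ steps, so $d_l$ is within $Q\sup|f|$ of the expected value of $d$ at the endpoint.

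Let $e$ be the first index at least $n+Q$ with label $1$. Choose a path $a_l=j_0,j_1,\dots,j_r=1$ with $r<N$ and $k_{j_{s-1}j_s}>0$. Split $[n,n+Q)$ into $N$ equal blocks, numbered from $0$. For $s=1,\dots,r$, choose in block $s$ an index $m_s$ with label $j_s$. There are at least $\lceil1/\epsilon\rceil^r$ choices.

Each choice determines a different walk, which changes label exactly at $m_1,\dots,m_r$ and ends at $e$. Its probability is at least $\epsilon^re^{-c_0\epsilon Q}$. Thus the walk ends at $e$ with probability at least $e^{-2c_0NM}$, whatever its starting point. Comparing two starting points proves the lemma. ∎

**Theorem 2.** *Assume (A), (D) and strong connectivity. There is $\vartheta<1$ such that $F_w^{-1}$ has Lipschitz constant at most $C\vartheta^n$ for every admissible word $w$ of length $n+M$. Thus $F$ is uniformly expanding, and all $N-1$ Lyapunov exponents are positive along every firing sequence.*

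*Proof.* Let $d$ be the difference of two relaxed sequences for $w$. Lemma 3 applies with $f=0$ and with $\epsilon,c_0$ depending only on the network. Also $\operatorname{osc}_l(d)\le\operatorname{osc}_{l+1}(d)$ by (5). Hence $\operatorname{osc}_0(d)\le C\vartheta^n\operatorname{osc}_n(d)$.

For every $l$, $\operatorname{osc}_l(d)$ is comparable to the distance in $E$ between the two vectors $\xi^{(l)}$. Indeed, the window of $M$ indices contains all their components, and its other entries are obtained from these by fewer than $M$ forward steps of (5). ∎

### D. Physical measures

A piecewise smooth expanding map in several dimensions can fail to have an absolutely continuous invariant measure, because discontinuities may cut faster than the map stretches [12]. Generic smooth maps avoid this [13], but a network has only finitely many parameters. We therefore show directly that recurrent ties force a periodic one, and that typical parameters have none.

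A relaxed sequence is *periodic* if $a_{l+n}=a_l$ and $t_{l+n}=t_l+\Theta$ for some $n,\Theta$ and all $l$. For a $\sigma$-invariant probability measure $\mu$ on $\mathcal R$ and a word $u$ of length $M$, let $\mu_u(Z)$ be the measure of the sequences that begin with $u$ and have $\xi\in Z$.

**Lemma 4.** *Assume the hypotheses of Theorem 2. If $\mu_u(\Sigma)>0$ for an analytic submanifold $\Sigma\subset U_u$, then some periodic relaxed sequence begins with $u$ and has $\xi\in\Sigma$.*

*Proof.* We first show that $F_w^{-1}$ is defined on a ball of fixed radius $r$ about every point of $F_w(C_w)$. There are finitely many possibilities for the last $M$ letters $u'$ of $w$, and $C_{u'}$ is compact in $U_{u'}$. For small $r$, moving $\xi^{(n)}$ by at most $r$ therefore moves the last $M$ times by at most $Cr$.

Now solve $\Phi_{ll^+}=0$ for $t_l$, for $l=n-1,\dots,0$ in turn. Suppose all later times have moved by at most $Cr$. Since $Y_i'$ is bounded below, there is a solution in the relaxed range, provided $r$ is small independently of $l$. The coefficients in (5) are nonnegative and sum to $1$, so $t_l$ has also moved by at most $Cr$. This proves the claim.

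Let $V\subset\Sigma$ be an analytic submanifold of least dimension with $\mu_u(V)>0$. Choose $\zeta\in V$ all of whose neighborhoods in $V$ have positive measure. Choose an open set $O\ni\zeta$ of diameter less than $r$, such that $V\cap O$ is connected and is the zero set of an analytic map $\Psi$ on $O$. Let $B\subset O$ be a closed ball about $\zeta$, and let $B'$ be the concentric ball of half the radius.

Let $\mathcal E$ be the set of sequences that begin with $u$ and have $\xi\in V\cap B'$. By Poincaré recurrence, $\mu(\mathcal E\cap\sigma^{-n}\mathcal E)>0$ for arbitrarily large $n$. Some word $w$ of length $n+M$ carries a positive part of this measure. The map $G=F_w^{-1}$ is defined on $O$ and sends a point of $O$ into $B'$. For large $n$, Theorem 2 makes it a contraction of $O$ into $B$.

By the invariance of $\mu$, the map $\Psi\circ G$ vanishes on a subset of $V\cap O$ of positive $\mu_u$-measure. The zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic submanifolds of lower dimension. Minimality of $V$ therefore forces $\Psi\circ G=0$ on all of $V\cap O$.

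Hence $G$ preserves the compact set $V\cap B$ and has a fixed point in it. The corresponding relaxed sequence begins and ends with $u$, at the same times up to a translation. It extends periodically. ∎

We consider two families of networks.

**(i)** Conditions (A) and (D) hold with $\bar\varphi>0$. The weights and drives are fixed, and the tilts vary in $[0,\bar\varphi]^{N(N-1)}$.

**(ii)** There are no tilts. The weights and a number $R>1$ are fixed. The drives vary subject to $P_i<P_0$ and $P_i<RP_j$ for all $i,j$, where $P_0=P_0(k,R,b,\omega)>0$ is sufficiently small.

Let $\mathcal T\subset\mathcal R$ be the closed set where $\Phi_{0m}=0$ for some $0<m<0^+$.

**Lemma 5.** *Conditions (A) and (D) hold throughout family (ii). In either family, for almost every parameter, every $\sigma$-invariant probability measure has $\mu(\mathcal T)=0$.*

*Proof.* A periodic solution for a given periodic word is nondegenerate. Indeed, a solution of (5) with $d_{l+n}=d_l+\text{const}$ has bounded oscillations, so it is constant by Lemma 3. With the normalization $t_0=0$, a periodic relaxed sequence is therefore unique and depends analytically on the parameters.

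*Family (i).* Suppose $\mu(\mathcal T)>0$, and write $\partial_l=\partial/\partial t_l$. By Lemma 1, some $\mu_u$ gives positive measure to a set

$$
\Sigma=\{\xi\in U_u:\ \Phi_{0m}=0,\ \ \partial_0\Phi_{0m}<0<\partial_m\Phi_{0m}\},
$$

with $0<m<0^+$. This is an analytic hypersurface, as in Lemma 2(b). Lemma 4 gives a periodic relaxed sequence satisfying the same relations. Fix its word and $m$, and let $i=a_0$.

Delay every spike of neuron $i$ by $s$, and for all $j\ne i$ replace

$$
\varphi_{ij}\to\varphi_{ij}-s,\qquad \varphi_{ji}\to\varphi_{ji}+s .
$$

Every equation $\Phi_{nn^+}=0$ is preserved. The effect on $\Phi_{0m}$ is that of replacing $t_m$ by $t_m-s$, so its derivative in $s$ is nonzero. The exceptional tilts for this word and this $m$ therefore lie in a hypersurface. There are countably many words, which proves the claim.

*Family (ii).* In this part, implicit constants depend only on $k,R,b,\omega$. Write $Y(t;I)$ for the free trajectory with drive $I$. As $I\to\infty$, the function $Y(2\theta/\sqrt{\omega I};I)$ tends to $2\theta^2-1$ in $C^1$ on bounded sets. For large $I$ and $|c|\le1$, the equation $Y=1+c$ thus has a unique root $\Lambda(c,I)$ in $(0,T_*)$. It is analytic, and

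$$
\Lambda\asymp\partial_c\Lambda\asymp I^{-1/2},\qquad \partial_I\Lambda<0 .
$$

The same limit shows that (A) and (D) hold with $P=\min_iP_i$ and $\tau=2RP$, if $P_0$ is small.

Without tilts $y_i$ is continuous at pulses, so a tie produces simultaneous spikes. If $\mu(\mathcal T)>0$, invariance implies that some $\mu_u$ gives positive measure to a hyperplane $\xi_i=\xi_j$. By Lemma 4, some periodic relaxed sequence has $\xi_i=\xi_j$. Fix its word, of period $L$.

Choose $\eta_0$ so that $\omega/2\le h'\le2\omega$ and $\nu\kappa|h|\le1$ on $[-\eta_0,\eta_0]$. For drives in the family, consider all periodic solutions with $t_0=0$ of

$$
t_{n^+}-t_n=\Lambda\Big(\sum_{n<m<n^+}h_{a_na_m}(t_{n^+}-t_m),\,I_{a_n}\Big),\qquad |t_{n^+}-t_m|<\eta_0 . \tag{8}
$$

For small $P_0$ these include the periodic relaxed sequences. The linearization of (8) is (5), with $p_{nm}\asymp P$ on edges. By nondegeneracy, the solutions form an analytic manifold with the drives as local coordinates. It suffices to show that $\xi_i-\xi_j$ is not identically zero on any component that contains a relaxed sequence $t^1$.

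Increase the drives so that the free periods become $sP_1,\dots,sP_N$, with $0<s\le1$, and continue $t^1$ to a solution $t^s$. Since $h(0)=0$, the mean value theorem turns (8) into

$$
t^s_{n^+}-t^s_n=sP_{a_n}+\sum_mp^s_{nm}(t^s_{n^+}-t^s_m),
$$

where $p^s_{nm}\asymp sP$ on edges and $p^s_{nm}=0$ otherwise. Hence $d=t^s-st^1$ satisfies (5) with coefficients $p^s_{nm}$ and the extra term

$$
f_n=s\sum_m(p^1_{nm}-p^s_{nm})(t^1_{n^+}-t^1_m)=O(sP^2).
$$

The oscillations of $d$ are periodic in $n$. Lemma 3, with $\epsilon\asymp sP$ and fixed $c_0$, gives $\sup_n\operatorname{osc}_n(d)=O(P)$, uniformly in $s$ and in the word. For small $P_0$, all lags $|t^s_{n^+}-t^s_m|$ therefore stay below $\eta_0/2$. By compactness and nondegeneracy, the continuation reaches every $s>0$.

Finally, we show that for small $s$ the map from the drives to $(\xi,\Theta)\in E\times\mathbb R$ has an invertible derivative. Let $\delta I$ lie in its kernel. After subtracting a constant, the variation $d$ of the times is periodic and vanishes at the first spike of each neuron. With $p=\max_np_n=O(sP)$, it satisfies

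$$
|d_n-d_{n^+}-f_n|\le2p\|d\|_\infty,\qquad f_n=-\partial_I\Lambda\cdot\delta I_{a_n}.
$$

Along one neuron the $f_n$ have a common sign. Summing over that neuron's spikes in one period gives $\sum|f_n|\le2Lp\|d\|_\infty$. Partial sums then give $\|d\|_\infty\le4Lp\|d\|_\infty$. For small $s$ this forces $d=0$, and hence $\delta I=0$. So $\xi$ cannot remain in a hyperplane. ∎

**Theorem 3.** *Let the network be strongly connected. For almost every parameter in family (i) or (ii), the following hold.*

*(a) $F$ has finitely many ergodic absolutely continuous invariant probability measures. For almost every active solution, $\xi^{(n)}$ is equidistributed with respect to one of them.*

*(b) Each measure is exponentially mixing for observables of bounded variation, up to a finite cyclic permutation of its components.*

*(c) The entropy of each measure is $\int\log\det DF$ per spike. Its entropy $H$ per unit time satisfies*

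$$
\frac{\gamma}{\tau}\,W\le H\le\frac{\omega}{Pv(1-\bar p)}\,W . \tag{9}
$$

*Proof.* An orbit of $\sigma$ visits $\mathcal T$ only $o(L)$ times in $L$ steps, uniformly on $\mathcal R$. Otherwise a limit of orbit averages would be an invariant measure giving positive mass to the closed set $\mathcal T$, contrary to Lemma 5. Each visit accounts for ties at no more than $M$ indices, and ties with first spikes occur only before index $M$. So a sequence has $o(L)$ ties before index $L$.

Each tie offers at most $N$ continuations. Consequently the largest number $D_L$ of sets $C_w$ with $|w|=L$ that share a point is $e^{o(L)}$.

We now derive a Lasota–Yorke inequality by the usual localization [14]. With $L=n+M$, the transfer operator satisfies

$$
\mathcal L^nf=\sum_{|w|=L}\frac{f\,\mathbf 1_{C_w}}{\det DF_w}\circ F_w^{-1}.
$$

About each $\zeta\in X$ take a ball that meets only those $C_w$ containing $\zeta$, and whose closure lies in the corresponding sets $U_w$. A boundary point of $C_w$ lies on a face of $X$ or in another $C_{w'}$. In the second case it satisfies one of at most $NL$ tie equations. By Lemma 2(b), after shrinking the ball, $\partial C_w$ is covered there by at most $NL+N^2$ graphs of slope at most $1$.

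If $f$ is smooth and supported in the ball, the integral of $|f|$ over one such graph is at most $\|\nabla f\|_1$. Hence

$$
\operatorname{Var}(f\mathbf 1_{C_w})\le(1+NL+N^2)\operatorname{Var}f .
$$

Change variables, apply Theorem 2, and sum over a finite partition of unity. This gives

$$
\operatorname{Var}(\mathcal L^nf)\le C\vartheta^nD_L(1+NL+N^2)\operatorname{Var}f+C_n\|f\|_1 .
$$

The inequality extends to all $f$ of bounded variation by approximation. Its first coefficient is below $1$ for large $n$.

We use the following standard consequence of the Ionescu Tulcea–Marinescu theorem [14–16]. If the transfer operator of a map on a bounded domain is bounded on functions of bounded variation and satisfies such an inequality, then there are finitely many ergodic absolutely continuous invariant probability measures. They have property (b), and the Cesàro means of $\mathcal L^n\mathbf 1_X$ converge in $L^1$ to a combination of their densities.

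The set $Z$ of points equidistributed for none of these measures is invariant and is null for each of them. Since $\operatorname{vol}Z=\int_Z\mathcal L^n\mathbf 1_X$ for all $n$, it is Lebesgue null. Lemma 2(c) now gives (a).

The words of length $M+1$ define a finite partition into domains of injectivity, and it is generating by Theorem 2. For such a partition, Rokhlin's formula [17] says that the entropy is the mean logarithm of the Jacobian of the measure. If the density is $\varrho$, this Jacobian is $\det DF\cdot(\varrho\circ F)/\varrho$. The logarithm of the density ratio is an integrable coboundary and so has mean zero.

By the ergodic theorem, $H=\lim t_n^{-1}\log\det DF^n$ almost everywhere. The lower bound in (9) is Theorem 1(a). The upper bound follows from $-\log(1-p_l)\le p_l/(1-\bar p)$ and $p_{lm}\le k_{a_la_m}\omega/v$, since no firing rate exceeds $1/P$. ∎

## IV. Results

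We first determine how far the conditions reach at weak coupling.

**Theorem 4.** *Consider identical neurons without tilts, with free period $P_f$ and $Y'(P_f)>0$.*

*(a) If $P_f<T_*$, there is $\kappa_0>0$ such that Theorem 1 applies to every network with $0<\kappa\le\kappa_0$. If $P_f>T_*$, some directed ring has an attracting periodic solution for all sufficiently weak inhibition.*

*(b) If $P_f<2T_*$, there is $\kappa_0>0$ such that Theorem 1 applies to every symmetric network with $0<\kappa\le\kappa_0$. If $P_f>2T_*$, a symmetric pair has an attracting anti-phase state for all sufficiently weak inhibition.*

*The constants $\kappa_0,P,\tau,\gamma$ are independent of $N$ and of the connectivity.*

*Proof.* The first maximum of $Y$ is its highest, so $P_f<\pi/\omega$. Take $P=P_f$ and $\tau$ slightly larger. Then (A) holds, with $\bar p<1/2$, for all small $\kappa$. If $P_f<T_*$, we can also arrange (D).

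Suppose $P_f<2T_*$. For $|s|\le T_*$, Eq. (3) gives

$$
h'(T_*-s)+h'(T_*+s)=2|\lambda|e^{-bT_*}\sinh(bs)\sin(\omega s)\ge0 .
$$

If $\ell+\ell'\le P_f$, the monotonicity of $h'$ then yields

$$
h'(\ell)+h'(\ell')>h'(\ell)+h'(2T_*-\ell)\ge0 .
$$

As $\tau\downarrow P_f$, the set of pairs in (S) shrinks to this compact triangle, and $g$ tends uniformly to $h'/Y'(P_f)$. So (S) holds for $\tau$ close to $P_f$.

For the converse statements, choose $N$ with $(N-1)P_f/N>T_*$, taking $N=2$ if $P_f>2T_*$. Let neuron $i$ be inhibited by neuron $i+1$ (modulo $N$) with weight $k$. For small $k$, the equation

$$
Y(\Theta)=1+k\,h\big((N-1)\Theta/N\big)
$$

has a root $\Theta$ near $P_f$. Cyclic firing at the times $t_n=n\Theta/N$ is then a solution without ties. Its only coefficient in (5) is $p_{n,n+1}=-c$, and $c>0$ by (3). The multipliers $\rho$ satisfy

$$
(1+c)\rho^N=1+c\rho .
$$

By the triangle inequality, the only root with $|\rho|\ge1$ is $\rho=1$. It is simple and represents time translation, so the solution attracts. For $N=2$ this recovers a stable state found in [6]. ∎

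From now on $b=1$ and $\omega=10$. Solving $Y(T_*)=1$ and $Y(2T_*)=1$ for $I$ gives the following thresholds.

| Networks | Threshold period | Drives at which all weakly inhibitory networks are chaotic |
|---|---|---|
| Arbitrary | $T_*=0.1471\ldots$ | $I>13.24\ldots$ |
| Symmetric | $2T_*=0.2942\ldots$ | $I>1.5874\ldots$ |

The second value is the point where the neutral stability line $I=-5.056553K+1.587449$ of [6] meets $K=0$. A single neuron begins to fire at $I\approx1.56$, so the symmetric result covers nearly the whole firing range.

The conditions can also be checked at finite coupling. Let $I=11$ and $\kappa\le0.5$, with symmetric weights and no tilts. Take $P=0.15$ and $\tau=0.21$, so that $\nu=2$. Then

$$
Y(P)<0.87,\qquad Y(\tau)>1.86,\qquad \bar h<0.86,\qquad 14.2<Y'<18.1\ \text{ on }[P,\tau],
$$

which gives (A).

To check (S), take $\ell\ge\ell'$. If $\ell\le T_*$, then $g(\ell)\ge0$ and $\ell'\le0.105$, so $g(\ell')>3.69/18.1$. If $\ell>T_*$, then $\ell'\le0.063$. Since $h'(0.063)>7.03$ and $h'(0.21)>-4.80$,

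$$
g(\ell)+g(\ell')>\frac{7.03}{18.1}-\frac{4.80}{14.2}>0.05 .
$$

Thus (S) holds with $\gamma=0.025$. This includes the pair $K=-0.5$, $I=11$, whose unstable anti-phase state is shown in Fig. 3(b) of [6]. That pair is chaotic, and so is every symmetric network of the same neurons with $0<\kappa\le0.5$.

For a heterogeneous directed example, let $20\le I_i\le30$, $\kappa\le0.25$ and $\bar\varphi\le0.002$. With $P=0.1$ and $\tau=0.145$ we have

$$
Y_i(P)<0.81,\qquad Y_i(\tau)>1.49,\qquad v>23,\qquad \bar p<0.22 .
$$

So (A) and (D) hold. Theorem 1 applies to all such networks, and Theorem 2 to all strongly connected ones. For the latter, (9) holds for almost all tilts in $[0,0.002]$, with constants independent of $N$.

## V. Summary and discussion

We reduced an inhibitory resonate-and-fire network satisfying (A) to a return map of its $N$ forthcoming firing times. Under (D) or (S), this map expands volume and produces entropy at a rate at least proportional to the total weight. Under (D) and strong connectivity it expands every direction. For typical parameters in families (i) and (ii), its statistics are described by finitely many absolutely continuous measures.

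The two instabilities noticed in [6] supply the mechanism. An inhibitory pulse whose effect is still growing reduces the slope at threshold, and by (6) this stretches differences in firing times. A pulse is erased if it arrives just before a reset and retained if it arrives just after. This jump lets different branches of the map overlap. In the excitatory model of [9], expanding volume is lost to absorption and the oscillators synchronize. Here there is no absorption, so the expansion appears as entropy.

Several questions remain open. We have not proved that the physical measure is unique, or that one exists under (S) alone. Without tilts, Theorem 3 requires a drive strength that depends on the network, whereas Theorems 1, 2 and 4 do not. Condition (A) also excludes rebound firing and inhibition strong enough to suppress a spike. In those regimes an interspike interval can pass through a zero of $Y_i'$, so the return map has critical points and our volume estimate no longer applies.

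## References

[1] D. Z. Jin, Phys. Rev. Lett. **89**, 208102 (2002).

[2] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[3] M. Monteforte and F. Wolf, Phys. Rev. Lett. **105**, 268104 (2010).

[4] P. Manz, S. Goedeke, and R.-M. Memmesheimer, Phys. Rev. E **100**, 042404 (2019).

[5] E. M. Izhikevich, Neural Networks **14**, 883 (2001).

[6] K. Miura and M. Okada, Phys. Rev. E **70**, 021914 (2004).

[7] K. Nakada, K. Miura, and H. Hayashi, Int. J. Bifurcation Chaos **18**, 2249 (2008).

[8] W. Gerstner, J. L. van Hemmen, and J. D. Cowan, Neural Comput. **8**, 1653 (1996).

[9] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[10] D. Aeyels and L. Wylleman, *Synchronizing pulse-coupled oscillators by constraining the phase response curve*, arXiv:1409.3515.

[11] G. Keller, *Equilibrium States in Ergodic Theory* (Cambridge University Press, 1998).

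[12] M. Tsujii, Ergodic Theory Dynam. Systems **20**, 1851 (2000).

[13] W. J. Cowieson, Ergodic Theory Dynam. Systems **22**, 1061 (2002).

[14] D. Thomine, Discrete Contin. Dyn. Syst. **30**, 917 (2011); arXiv:1006.2608.

[15] C. T. Ionescu Tulcea and G. Marinescu, Ann. of Math. **52**, 140 (1950).

[16] F. Hofbauer and G. Keller, Math. Z. **180**, 119 (1982).

[17] M. Viana and K. Oliveira, *Foundations of Ergodic Theory* (Cambridge University Press, 2016), Sec. 9.7.
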